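# THE NEWTON COMPLEXITY OF BARRIER FUNCTION METHODS WITH ARBITRARY KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Barrier function methods for semi-infinite minimax problems integrate a function of the slack, the *kernel*, over the index set. We show, in two models of such methods, that no choice of kernels makes the number of Newton steps polylogarithmic in the conditioning of the problem. Consider $l$ functions that are affine in the design variables and Lipschitz on $[0,1]^k$, with condition number $\kappa$. Started at a center, a path-following method with kernel $s^{-k}$ reduces the optimality gap by any fixed factor in $O(\sqrt l\,\kappa^{k/2})$ steps. No path-following method has a smaller exponent, even if it changes its kernel continually. Methods that ignore the path, but use bounded step sizes and kernels with monotone second derivative and stay in the initial level set, need $\Omega(\kappa^{1/3})$ steps on a problem in two variables. For finite linear programs, a kernel permits polynomial path following if and only if its derivative is that of the logarithm up to polylogarithmic factors. In particular, following the path of the classical inverse barrier can take exponentially many steps.

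## KEY WORDS

Barrier function methods, semi-infinite optimization, minimax algorithms, inverse barrier, path following, lower bounds.

## 1. INTRODUCTION

With the logarithmic barrier, a linear program with $N$ constraints can be solved in $O(\sqrt N)$ Newton steps per digit of accuracy [Ren.1, Nes.1]. This bound says nothing about the semi-infinite problem of minimizing $\psi(x)=\max_{t\in[0,1]}\phi(x,t)$. For that problem, Polak, Higgins and Mayne [Pol.1] introduced a method of centers based on

$$p(x,\alpha)=\int b(\alpha-\phi(x,t))\,dt,\qquad \alpha>\psi(x),\tag{1.1}$$

with the kernel $b(s)=1/s$. Higgins and Polak [Hig.1] showed that many other kernels also give convergence, and that the kernel may change from one iteration to the next. They used this freedom to ignore all but the ε-active gradients. In experiments they saw linear convergence, usually with one Gauss–Newton step per iteration. They also suggested a higher power of the slack for the index set $[0,1]^k$.

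If some sequence of kernels guaranteed this behavior, semi-infinite problems would have a method as simple and efficient as those of linear programming. We show that there is no such guarantee, already for $\phi$ affine in $x$. Let $L$ bound the slacks and their Lipschitz constants in $t$ on the initial level set, let $\Delta$ be the initial gap, and let $\kappa=L/\Delta$.

(i) With $l$ functions on $[0,1]^k$ and the kernel $s^{-k}$, a predictor–corrector method started at a center reaches accuracy $\delta$ in $O(\sqrt l\,(L/\delta)^{k/2})$ steps, for fixed $k$ (Theorem 3.3).

(ii) The exponent $k/2$ is optimal among methods that stay approximately centered, even if the kernel for which they are centered varies from point to point (Theorem 4.5). In this sense the original kernel $1/s$ is optimal on an interval.

(iii) Leaving the path does not give a polylogarithmic bound. On one problem in two variables, Newton steps with bounded step sizes that stay in the initial level set need $\Omega(\kappa^{1/3})$ iterations. The levels, regularizations and kernels (with nonincreasing $b''$) may all be chosen with hindsight (Theorem 4.2).

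(iv) For finite linear programs, only kernels that are essentially logarithmic permit polynomial path following (Theorem 5.2).

The closest precedent for (iii) is Powell's proof that Karmarkar's algorithm is slow on a discretized disc [Pow.1]; see also [Tod.2]. We take from it the idea of trapping the iterates against a circular wall. Semi-infinite limits of interior point methods are studied in [Tod.1, Tun.1, Sch.1], discretization and smoothing rates in [Roy.1], and power kernels in function spaces in [Sch.2, Azm.1]. The bound in (i) adapts the self-concordance argument of [Nes.1]. Up to a logarithm, the logarithmic barrier on a grid gives the same order, so the main use of (i) is to show that (ii) is sharp.

For the inverse barrier of [Car.1, Fia.1] in linear programming, den Hertog, Roos and Terlaky [Her.1] obtained upper bounds that are not polynomial. Result (iv) shows that no polynomial bound exists for path following. The proofs of (ii) and (iv) use Klee–Minty folding [Kle.1], and the idea in [Dez.1] of bending a central path by weighting constraints unequally. As in [All.1, All.2], we count the segments of polygonal paths in wide neighborhoods. The exponential bounds in those two papers concern self-concordant barriers and need data of exponential length, whereas our programs have polynomial length.

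Section 2 describes the algorithms, and Section 3 proves (i). Section 4 proves (ii) and (iii), Section 5 treats finite problems, and Section 6 lists what remains open.

## 2. THE ALGORITHMS

Let $T$ be the disjoint union of $l$ copies of $[0,1]^k$, each with Lebesgue measure and the maximum norm. Unmarked integrals are over $T$. We consider

$$\mathbf{MMP}:\quad \min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{t\in T}\phi(x,t),\qquad \phi(x,t)\triangleq\langle a(t),x\rangle+a_0(t),\tag{2.1}$$

where $a$ and $a_0$ are continuous. Let $C(\alpha)\triangleq\{x\mid\psi(x)<\alpha\}$.

**Assumption 2.1:** The set $C(\alpha_0)$ is nonempty and bounded. For each $x\in C(\alpha_0)$, the function $\alpha_0-\phi(x,\cdot)$ is at most $L$, and is $L$-Lipschitz on each cube. ■

We write $\hat\psi\triangleq\min\psi$ and $\Delta\triangleq\alpha_0-\hat\psi$.

**Definition 2.1:** A *kernel* is a nonconstant, nonincreasing, convex $C^1$ function $b$ on $(0,\infty)$. It is *regular* if it is $C^2$ and $b''$ is nonincreasing. A *center* of $b$ at level $\alpha$ is a point of $C(\alpha)$ at which $\nabla_xp(x,\alpha)=0$, with $p$ as in (1.1). ■

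The first model restricts the steps of a method.

**Definition 2.2:** Let $\Lambda\ge1$. A *$\Lambda$-step* leads from $x\in C(\alpha_0)$ to a point $x_+\in C(\alpha_0)$ of the form

$$x_+=x-\Big[\mu I+\int b''(s)\,aa^T\Big]^{-1}\int\big(\lambda|b'(s)|+\beta b''(s)\big)\,a,\qquad s=\alpha-\phi(x,\cdot).\tag{2.2}$$

Here $b$ is any regular kernel, $\alpha>\psi(x)$, $\mu\ge0$, $0\le\lambda\le\Lambda$ and $0\le\beta\le\Lambda\Delta$, and the matrix must be invertible. ■

The term in $\lambda$ is a regularized Newton step for $p(\cdot,\alpha)$. The term in $\beta$ is the tangent predictor for lowering the level by $\beta$.

The second model allows arbitrary steps, but restricts the points that a method passes through.

**Definition 2.3:** Let $\Gamma\ge1$. A point $x$ is *$\Gamma$-balanced* if there is an integrable multiplier $y\ge0$ with $\int y>0$, $\int ya=0$, and

$$y(t')\le\Gamma y(t)\quad\text{whenever}\quad\phi(x,t')\le\phi(x,t).\tag{2.3}$$

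A *path-following method* traces a polygonal path of $\Gamma$-balanced points in $C(\alpha_0)$, one segment per step. ■

Our upper bound uses the kernel $b(s)=s^{-k}/k$. By Assumption 2.1, $\int s^{-k}$ diverges on the boundary of $C(\alpha_0)$, so this kernel has a center at level $\alpha_0$. Put

$$K\triangleq k+1,\qquad \theta\triangleq 1/(8K^2),\qquad r\triangleq\tfrac14(8L)^{-k/2}.$$

**Algorithm 2.1.**

*Data:* The center $x_0$ of $b(s)=s^{-k}/k$ at level $\alpha_0$.

*Step 0:* Set $i=0$.

*Step 1:* With $s_i=\alpha_i-\phi(x_i,\cdot)$, set
$$\beta_i=\theta r\Big[\min_{v\in\mathbb R^n}\int(1-\langle a,v\rangle)^2s_i^{-k-2}\Big]^{-1/2}.$$

*Step 2:* Compute $x_{i+1}$ from $x_i$ by (2.2), with $\alpha=\alpha_i$, $\mu=0$, $\lambda=1$ and $\beta=\beta_i$. Set $\alpha_{i+1}=\alpha_i-\beta_i$.

*Step 3:* Increase $i$ by one and return to Step 1. ■

Three remarks explain these choices.

(i) The kernels $-\log s$, $s^{-q}$ and $e^{-qs}$ are regular for $q>0$. So is the ε-active kernel given by (2.13) of [Hig.1], which equals $(3/\varepsilon)\sum_{j\ge0}(1-s/\varepsilon)_+^{3j}$. For affine $\phi$, the Gauss–Newton matrix of [Hig.1] is a multiple of the matrix in (2.2). Backtracking from a full step corresponds to $\Lambda=1$.

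(ii) Suppose that $\int ya=0$ for a nonzero $y$ with $|b'(s)|\le y\le\Gamma|b'(s)|$, for some kernel and level. Then $x$ is $\Gamma$-balanced. For $b=-\log$, this is the usual wide neighborhood, in which the complementarity products agree up to a factor $\Gamma$. The balanced points therefore include the wide neighborhoods of all kernels at once.

(iii) The predictor matters. Take $n=k=1$ and the two functions $x$ and $-x-t$, so that $\psi(x)=|x|$. The center of $1/s$ satisfies $(\alpha+x)(1+\alpha+x)=(\alpha-x)^2\le4\alpha^2$, and hence $\psi(x)\ge\alpha-4\alpha^2$. A method whose next level is never below all the values of $\psi$ at earlier centers cannot converge linearly here.

## 3. PROOF OF CONVERGENCE

Assumption 2.1 is in force throughout this section. Let $\psi(x)<\alpha\le\alpha_0$ and $s=\alpha-\phi(x,\cdot)$. We use the inner product and dual norm

$$\langle h,h'\rangle_s\triangleq\int hh's^{-k-2},\qquad \|y\|_s^*\triangleq\Big(\int y^2s^{k+2}\Big)^{1/2}.$$

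The exponent $k$ is the one for which the following estimate does not depend on the size of the slack.

**Lemma 3.1:** If $h=\beta'-\langle a,v\rangle$, with $\beta'\in\mathbb R$ and $v\in\mathbb R^n$, then $\max_T|h/s|\le\|h\|_s/r$.

**Proof:** We may assume that $h\neq0$ and, after multiplying it by a scalar, that $\max|h/s|=1$ and $\beta'\le0$. Then $0\le s+h=\alpha+\beta'-\phi(x+v,\cdot)$, so $x+v$ lies in the closure of $C(\alpha_0)$. Thus $s$ and $s+h$ are $L$-Lipschitz, and $h$ is $2L$-Lipschitz.

Choose $t_0$ with $|h(t_0)|=s(t_0)$, and call this value $s_0\le L$. On a subcube of side $s_0/(4L)$ containing $t_0$, we have $|h|\ge s_0/2$ and $s\le2s_0$. Hence
$$\|h\|_s^2\ge\Big(\frac{s_0}{4L}\Big)^k\frac{s_0^2}{4}\,(2s_0)^{-k-2}=r^2.\qquad■$$

Let $P$ be the $\langle\cdot,\cdot\rangle_s$-orthogonal projection onto $\{\langle a,v\rangle\mid v\in\mathbb R^n\}$, and let $e\triangleq\mathbf 1-P\mathbf 1$. Since $C(\alpha_0)$ is bounded, the map $v\mapsto\langle a,v\rangle$ is injective and $e\ne0$. Let $\mathcal Y\triangleq\{y\mid\int ya=0\}$. For $y\in\mathcal Y$ we have $\|Ps\|_s^2=\int(s^{-K}-y)Ps$, and so

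$$\|Ps\|_s\le\|s^{-K}-y\|_s^*.\tag{3.1}$$

An iteration of Algorithm 2.1 replaces $s$ by $s_+=s+h$, where

$$h=Ps/K-\beta e,\qquad \beta=\theta r/\|e\|_s.\tag{3.2}$$

**Lemma 3.2:** Suppose that $\|Ps\|_s\le\theta r$. Let $\rho=h/s$ and $y_+=s^{-K}(1-K\rho)$. Then $K|\rho|\le1/8$, $y_+\in\mathcal Y$, and

$$\tfrac12s_+^{-K}\le y_+\le s_+^{-K},\qquad \|s_+^{-K}-y_+\|^*_{s_+}\le\theta r.\tag{3.3}$$

**Proof:** By (3.2), $\|h\|_s\le2\theta r$. Lemma 3.1 gives $|\rho|\le2\theta\le1/(8K)$. Next, $y_+=s^{-k-2}(s-Ps+K\beta e)$, which lies in $\mathcal Y$.

We have $y_+s_+^K=(1-K\rho)(1+\rho)^K$. This is at most $e^{-K\rho}e^{K\rho}=1$ and, by Bernoulli's inequality, at least $1-K^2\rho^2$. This proves the first part of (3.3). Since $s_+^{-k}\le4s^{-k}$,
$$\|s_+^{-K}-y_+\|^*_{s_+}\le\Big(\int K^4\rho^4s_+^{-k}\Big)^{1/2}\le2K^2\max|\rho|\,\|h\|_s\le8K^2\theta^2r=\theta r.\qquad■$$

**Theorem 3.3:** Suppose that Assumption 2.1 holds. Then Algorithm 2.1 is well defined, its steps are $1$-steps, and every point of the polygonal path through its iterates is $2$-balanced. Moreover, $\psi(x_i)-\hat\psi\le\delta$ whenever

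$$i\ge192(k+1)^2\sqrt l\,(8L/\delta)^{k/2}.$$

**Proof:** At the start, $Ps=0$. By (3.1) and (3.3), Lemma 3.2 applies at every iteration. In particular the slacks stay positive, so $\beta_i\le\Delta$. On the segment from $x_i$ to $x_{i+1}$, with the level interpolated linearly, the slack is $s(1+z\rho)$ for $z\in[0,1]$. The product of its $K$-th power with $y_+$ lies in $[(7/8)^2,e^{1/4}]$. Hence $y_+$ satisfies (2.3) there with $\Gamma=2$.

For $i\ge1$, let $y_i$ be the multiplier produced by the preceding iteration, and put
$$\eta_i\triangleq\int y_i,\qquad \zeta_i^2\triangleq l^{1/K}\eta_i^{k/K}.$$
From $y_is_i^K\le1$ and Hölder's inequality,

$$(\|y_i\|^*_{s_i})^2\le\int y_is_i\le\int y_i^{k/K}\le\zeta_i^2.\tag{3.4}$$

The integral $\int y_i\phi(x,\cdot)$ does not depend on $x$, so it is at most $\eta_i\hat\psi$. Therefore

$$\alpha_i-\hat\psi\le\frac1{\eta_i}\int y_is_i\le\frac{\zeta_i^2}{\eta_i}=(l/\zeta_i^2)^{1/k}.\tag{3.5}$$

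It remains to show that $\zeta_i$ grows linearly. Write $s=s_i$. Every $y\in\mathcal Y$ has $\int y=\int ye$. Thus (3.2)–(3.4) give
$$\eta_{i+1}=\int s^{-K}e+K\theta r\|e\|_s,\qquad \eta_i\le\int s^{-K}e+\theta r\|e\|_s,\qquad \eta_i\le\zeta_i\|e\|_s.$$
Hence $\eta_{i+1}\ge\eta_i(1+\theta r/\zeta_i)$. Since $k/(2K)\ge1/4$, we obtain
$$\zeta_{i+1}\ge\zeta_i(1+\theta r/\zeta_i)^{1/4}\ge\zeta_i+\theta r/6,$$
provided that $\zeta_i\ge\theta r$. Now $\eta_1\ge lL^{-K}/2$, so $\zeta_1\ge(2L)^{-k/2}\ge\theta r$. It follows that $\zeta_i\ge i\theta r/6$, and (3.5) completes the proof. ■

## 4. LOWER BOUNDS FOR SEMI-INFINITE PROBLEMS

We begin with $\Lambda$-steps. Let $Q\triangleq\{x=(\xi_1,\xi_2)\mid\xi_1,\xi_2>0,\ |x|<1\}$. The next lemma says that a Newton iterate that is pushed against the arc of $Q$ along both axes cannot leave a thin layer next to the arc.

**Lemma 4.1:** Let $0<d\le1/4$, let $x\in Q$ with $|x|\ge1-2d$, let $e=x/|x|$, and let $e_\perp$ be a unit vector orthogonal to $e$. Let
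$$H=D+h\,ee^T+h'e_\perp e_\perp^T,\qquad g=Ne-(F_1,F_2)^T,$$
where $H$ is invertible, $D$ is a nonnegative diagonal matrix, $h,h'\ge0$, and $F_1,F_2\ge F\ge0$. Suppose that $N\le F+dh$, and that $N\le F$ if $|x|\le1-d$. If $x_+=x-H^{-1}g$ lies in $Q$, then $|x_+|\ge1-2d$ and $|x_+-x|\le2\sqrt d$.

**Proof:** Let $q=H^{-1}e$. Write $H=D'+(h-h')ee^T$, where $D'=D+h'I$ is diagonal. If $D'$ is invertible, then $q$ is a multiple of the positive vector $D'^{-1}e$, and the multiple is positive because $\langle e,q\rangle>0$. Otherwise, add a small multiple of $I$ to $H$ and pass to the limit. In both cases $q$ has nonnegative entries.

Also $\langle e,q\rangle=\langle q,Hq\rangle\ge h\langle e,q\rangle^2$, so $h\langle e,q\rangle\le1$. Since the entries of $e$ are at most $1$,
$$\langle e,x_+-x\rangle=-\langle q,g\rangle\ge(F-N)\langle e,q\rangle.$$
The right side is at least $-d$, and it is nonnegative if $|x|\le1-d$. Hence $\langle e,x_+\rangle\ge1-2d$. Since $|x_+|<1$, we get $|x_+-x|^2\le(2d)^2+1-(1-2d)^2=4d$. ■

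To apply the lemma to all kernels at once, we supply a push along each axis at every scale of the slack.

**Problem DISC:** Let $S\ge100$, $\omega=1/(20\sqrt S)$, $G(t)=\min\{S,t^{-2}\}$ and $\varphi(t)=\min\{t/\omega-\pi,\ \pi\}$. For $t\in[0,1]$, put
$$\phi^1=-G(t)\xi_1,\qquad \phi^2=-8G(t)\xi_2,\qquad \phi^3=S\big(\xi_1\cos\varphi(t)+\xi_2\sin\varphi(t)-1\big).$$
The initial level is $\alpha_0=0$. ■

Here $C(0)=Q$, and $\psi=\max\{-\xi_1,-8\xi_2,S(|x|-1)\}$ on $Q$. Evaluating at $(0.98,0.13)$ shows that $0.98\le\Delta\le1$. Assumption 2.1 holds for every $L\ge20S^{3/2}$.

**Theorem 4.2:** Let $\Lambda\ge1$ and $\kappa\ge10^9\Lambda^{3/2}$. Problem DISC with $S=(0.049\kappa)^{2/3}$ satisfies Assumption 2.1 with $L=\kappa\Delta$. Let $x_0$ be the center of $1/s$ at level $\alpha_0$, and let each later $x_i$ be obtained from an earlier iterate by a $\Lambda$-step. Then
$$\psi(x_i)-\hat\psi\ge\Delta/30\qquad\text{for all }\ i\le\frac{\kappa^{1/3}}{1000\sqrt\Lambda}.$$

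**Proof:** We have $20S^{3/2}=0.98\kappa\le\kappa\Delta$ and $S\ge10^5\Lambda$.

*The forces.* Let $x\in Q$ and $e=x/|x|$, and let $u$ be nonnegative and nondecreasing on $(-\infty,\psi(x)]$. For $t\le2\pi\omega$, the gradient of $\phi^3$ goes once around a circle. Let $\vartheta$ be its angle with $e$, so that $\phi^3$ equals $f(\vartheta)\triangleq S(|x|\cos\vartheta-1)$. All other gradients point along the negative axes. Since $f$ is even,
$$\int u(\phi)\,a=Ne-(F_1,F_2)^T,\qquad N=\omega S\int_{-\pi}^{\pi}u(f)\cos\vartheta\,d\vartheta,$$
where $F_1,F_2$ collect the gradients along the axes. Because $\xi_1,\xi_2<1$, the substitution $z=1/t$ gives

$$F_1,F_2\ \ge\int_0^1u(-8G)\,G\,dt\ \ge\ F\triangleq\int_1^{\sqrt S}u(-8z^2)\,dz.\tag{4.1}$$

To bound $N$, discard the angles with $\cos\vartheta<0$. On the others, $f\le-4S\vartheta^2/\pi^2$. Replace $u(f)$ by $u(\min\{f,-32\})$, which costs
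$$E\triangleq\omega S\int_{\{f>-32\}}\big[u(f)-u(-32)\big]\cos\vartheta\,d\vartheta.$$
Substituting $8z^2=4S\vartheta^2/\pi^2$, and using $u(-32)\le\int_1^2u(-8z^2)\,dz$, we obtain

$$N\le\frac{2\sqrt2\,\pi}{20}\int_0^{\sqrt S}u\big(-8\max\{2,z\}^2\big)\,dz+E\le0.9F+E.\tag{4.2}$$

The set $\{f>-32\}$ is empty if $|x|\le1-32/S$, and $\cos\vartheta\ge1/2$ on it.

*The starting point.* At $x_0$, take $u(\phi)=\phi^{-2}$. Then $Ne=(F_1,F_2)^T$, so $N\ge F>0$. By (4.2), $E>0$, and hence $|x_0|>1-32/S$.

Let $J=\int_0^1dt/G\ge1/3$. Then $F_2=J/(8\xi_2^2)$ and $F_1\le J/\xi_1^2+1/S$. Since $\xi_1/\xi_2=F_1/F_2$, we get $(\xi_1/\xi_2)^3\le8(1+3/S)$. Thus $\xi_1\le0.9$ at $x_0$.

*The steps.* For a $\Lambda$-step, take $v(\phi)=b''(\alpha-\phi)$ and $u(\phi)=\lambda|b'(\alpha-\phi)|+\beta v(\phi)$. Both are nonnegative and nondecreasing. Since $f$ is even, the matrix in (2.2) has the form in Lemma 4.1, with
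$$h=\omega S^2\int_{-\pi}^\pi v(f)\cos^2\vartheta\,d\vartheta.$$
For $-32<f<0$, regularity gives $u(f)-u(-32)\le(32\lambda+\beta)v(f)\le33\Lambda v(f)$. Hence $E\le dh$, where $d\triangleq66\Lambda/S$. Also, $E=0$ if $|x|\le1-d$.

By (4.1), (4.2) and induction, Lemma 4.1 applies to every step. Each step therefore has length at most $2\sqrt d\le45\sqrt\Lambda\,\kappa^{-1/3}$. For the stated values of $i$, we get $\psi(x_i)\ge-\xi_1\ge-0.945$, whereas $\hat\psi\le-0.98$. ■

We now turn to path following. The symbols $\theta$ and $\rho$ take new meanings. Fix an integer $m\ge2$, write $x=(\xi_0,\dots,\xi_{2m})$, and put
$$\gamma\triangleq2+2/m,\qquad\theta\triangleq1/(4m),\qquad\rho\triangleq4^{-m-6}.$$
For $j=1,\dots,2m$, define
$$M_j(\xi)\triangleq\begin{cases}\max\{\xi,\,-\xi\}& j\text{ odd},\\ \max\{\gamma(\tfrac12-\xi),\,-\gamma/2\}& j\text{ even}.\end{cases}$$
Stage $j$ has two *floors* $\ell(\xi_{j-1})-\xi_j$, one for each affine piece $\ell$ of $M_j$. It has one *ceiling*, which is $\xi_j-5$ for odd $j$ and $\xi_j-3$ for even $j$. Call these affine functions $g_1,\dots,g_{6m}$, and let $X\triangleq\{x\mid g_i(x)\le\theta\text{ for all }i\}$.

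Set $R_{2m+1}=0$ and $R_j=\gamma R_{j+1}+2\rho$. Define
$$c(x)\triangleq\xi_0+\sum_{j=1}^{2m}c_j\xi_j,\qquad c_j\triangleq\begin{cases}\rho+\gamma R_{j+1}& j\text{ odd},\\ \rho+R_{j+1}& j\text{ even}.\end{cases}$$
We have $R_1\le2\rho\gamma^{2m}<1/200$, and $\sum c_j\le\sum R_j\le2R_1$. It follows that, on $X$,

$$|\xi_j|\le6,\qquad |g_i(x)|\le26,\qquad |c(x)-\xi_0|\le1/10.\tag{4.3}$$

Each $\xi_0\in[-4,4]$ extends, by $\xi_j=M_j(\xi_{j-1})$, to a point at which every $g_i\le0$. The *tube* is the set on which $|\xi_j-M_j(\xi_{j-1})|\le\theta$ for all $j\ge1$.

**Lemma 4.3:** A polygonal path in the tube along which $\xi_0$ goes from $1$ to $-1$ has at least $2^m$ segments.

**Proof:** In the tube, $|\xi_{2i-2}|\ge1$ implies $\xi_{2i}\le-\gamma/2+4\theta=-1$. Likewise, $\xi_{2i-2}=0$ implies $\xi_{2i}\ge1$.

Suppose that $\xi_{2i-2}$ is alternately at least $1$ and at most $-1$ at $N+1$ successive times. It vanishes between any two consecutive ones, so $\xi_{2i}$ alternates at $2N+1$ times. By induction, $\xi_{2m}$ alternates at $2^m+1$ times. Since $\xi_{2m}$ is monotone on each segment, the result follows. ■

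**Lemma 4.4:** Let $x\in X$ with $|\xi_0|\le4$. Let $Y,Y_0,\dots,Y_{6m}$ and $\nu$ be nonnegative numbers such that

$$Y\nabla c+\sum_{i\ge1}Y_i\nabla g_i=Y_0\nabla\xi_0,\qquad Y_i\le\nu\ \text{ whenever }g_i(x)<-\theta.\tag{4.4}$$

Put $\bar Y=\max\{Y,\nu/\rho\}$. Then (a) $Y_i\le2\bar Y$ for all $i\ge0$, and (b) if $\rho Y>2\nu$, the point $x$ lies in the tube.

**Proof:** At stage $j$, let $Z_j$ be the sum of the two floor multipliers and let $U_j$ be the ceiling multiplier. Put $Z_{2m+1}=0$. Component $j\ge1$ of (4.4) reads

$$Z_j=c_jY+U_j+\sigma_jZ_{j+1},\tag{4.5}$$

where $\sigma_j\in[-\gamma,0]$ for odd $j$ and $\sigma_j\in[-1,1]$ for even $j$.

We show by downward induction that $Z_j\le R_j\bar Y$. If both floors are below $-\theta$, then $Z_j\le2\nu\le R_j\bar Y$. Otherwise $\xi_j\le M_j(\xi_{j-1})+\theta$. For odd $j$, this is at most $4+\theta$. For even $j$, it is at most $2$, since $\xi_{j-1}\ge-\theta$. In both cases the ceiling is below $-\theta$, so $U_j\le\rho\bar Y$. Then (4.5) gives $Z_j\le(\gamma R_{j+1}+2\rho)\bar Y=R_j\bar Y$.

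Part (a) follows, because $U_j\le Z_j+3Z_{j+1}$ and $Y_0\le Y+Z_1$. In case (b) we have $\bar Y=Y$, and (4.5) gives $Z_j\ge\rho Y>2\nu$. Some floor of each stage is therefore at least $-\theta$. Since $x\in X$, it lies in the tube. ■

In the next theorem, the kernel $b$ serves only to specify the starting point. The condition $b'(1)<0$ is a choice of scale.

**Theorem 4.5:** Let $k\ge1$, and let $b$ be a kernel with $b'(1)<0$. There is a constant $c_0>0$, depending only on $b$ and $k$, with the following property. For every $\Gamma\ge1$ and all sufficiently large $\kappa$, there is a problem satisfying Assumption 2.1, with $\alpha_0=1$, $L=\kappa\Delta$ and $n,l=O(k\log\kappa)$, on which every polygonal path of $\Gamma$-balanced points of $C(1)$ that joins a center of $b$ at level $1$ to a point with $\psi-\hat\psi\le c_0\Delta$ has at least
$$c_0\,\Gamma^{-1/2}\,\kappa^{k/2}\,(\log\kappa)^{-(k+1)/2}$$
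segments.

**Proof:** By continuity, we can choose $A\ge64$ with

$$|b'(1-32/A)|<2\,|b'(1+32/A)|.\tag{4.6}$$

Define $\omega$ by $\omega^k=\rho\theta/(4\Gamma A)$, and let $\chi(t)=(1-\|t\|_\infty/\omega)_+$. The problem consists of the $6m+2$ functions
$$\phi^+=\frac{c(x)+2}{A},\qquad\phi^-=-\frac{4(\xi_0+2)}A,\qquad\phi^i=\chi(t)\Big(\frac{g_i(x)}\theta+1\Big)-1.$$

Setting $t=0$ shows that $C(1)\subset X$, and $|\phi^\pm|\le32/A$ on $X$. The extension of $\xi_0=-2$ gives $\hat\psi\le0.1/A$. The inequality $5\psi\ge4\phi^++\phi^-$ gives $\hat\psi\ge-0.1/A$. Thus $|\Delta-1|\le0.01$. By (4.3), Assumption 2.1 holds for every $L\ge105m/\omega$.

*Balanced points.* Let $x\in C(1)$ be $\Gamma$-balanced, with multiplier $y=(y^+,y^-,y^1,\dots,y^{6m})$. The equation in (4.4) holds with
$$Y=\frac1A\int_{[0,1]^k}y^+,\qquad Y_0=\frac4A\int_{[0,1]^k}y^-,\qquad Y_i=\frac1\theta\int_{[0,1]^k}\chi y^i.$$
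Wherever $\phi^i\le-1$, condition (2.3) gives $y^i\le\Gamma\inf y^+\le\Gamma AY$. If $g_i(x)<-\theta$, this holds on the whole cube. So (4.4) holds with $\nu=\Gamma AY\omega^k/\theta=\rho Y/4$, and $\bar Y=Y$.

Suppose that $|\xi_0|\le4$. If $Y=0$, then Lemma 4.4(a) gives $Y_i=0$ for all $i$, and the bound above gives $y^i=0$ where $\chi=0$. This contradicts $\int y>0$. Hence $Y>0$, and $x$ lies in the tube by Lemma 4.4(b).

*The two ends.* A center of $b$ is balanced, with $y=|b'(1-\phi)|$, and (4.6) gives $Y_0>2Y$ there. By Lemma 4.4(a), this excludes $|\xi_0|\le4$. If $\xi_0<-4$, then the floor $\xi_0-\xi_1$ is below $-\theta$, so $Y_0\le Y+\nu\le2Y$, which is again impossible. The path therefore starts with $\xi_0>4$.

If $\psi-\hat\psi\le\Delta/(2A)$, then $\phi^+\le0.61/A$, and so $\xi_0<-1$. For $c_0\le1/(2A)$, the path thus contains a piece on which $\xi_0$ goes from $1$ to $-1$ within $[-1,1]$. By Lemma 4.3, it has at least $2^m$ segments.

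Finally, $(105m/(\omega\Delta))^k\le C\,\Gamma m^{k+1}4^m$, where $C\ge1$ depends only on $b$ and $k$. Take the largest $m$ for which the right side is at most $\kappa^k$. Then $m=O(k\log\kappa)$, and $2^m$ satisfies the stated bound. ■

For fixed $\Gamma\ge2$, Theorems 3.3 and 4.5 agree up to a power of $\log\kappa$.

## 5. LOWER BOUNDS FOR FINITE PROBLEMS

In Section 4, some constraints outweighed others because they had larger measure. With finitely many constraints, the kernel itself can create this imbalance. The relevant quantity is
$$w(s)\triangleq s\,|b'(s)|,$$
which is constant exactly when $b$ is logarithmic.

Consider a linear program $\min\{\langle c,x\rangle\mid s_i(x)\ge0\}$ whose feasible set is bounded and contains a strictly feasible point. For $\eta\ge0$, let $\mathcal N_\eta(\Gamma)$ be the set of strictly feasible $x$ for which some $y$ satisfies
$$\sum_iy_i\nabla s_i=\eta c,\qquad|b'(s_i(x))|\le y_i\le\Gamma|b'(s_i(x))|.$$
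Thus $\mathcal N_\eta(1)$ consists of the interior minimizers of $\eta\langle c,x\rangle+\sum b(s_i(x))$. A *$\Gamma$-trajectory* is a polygonal path in $\bigcup_{\eta\ge0}\mathcal N_\eta(\Gamma)$ that starts in $\mathcal N_0(\Gamma)$.

**Proposition 5.1:** For each $m\ge2$ and all powers of two $\sigma,\tau$, there is a linear program with the following properties. It has $2m+2$ variables and $6m+3$ constraints, every constraint gradient has maximum norm $1$, and its bit length is polynomial in $m+|\log\sigma|+|\log\tau|$. If a kernel satisfies

$$w(\sigma)>m\,4^{m+9}\,\Gamma\,w(\tau),\tag{5.1}$$

then every $\Gamma$-trajectory that ends within $1/2$ of the optimal value has at least $2^m$ segments.

**Proof:** Add a variable $z$ to the construction of Section 4, and minimize $c(x)$ with the slacks
$$z,\qquad\min\{\sigma/4,\tau\}-z,\qquad z+\sigma(\xi_0+2)/4,\qquad z-\tau g_i(x)/\theta\quad(1\le i\le6m).$$
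Rescaling the variables $x$ makes all their coefficients at most $1$ in magnitude, and does not affect trajectories. This gives the normalization. The program is strictly feasible, its feasible points have $x\in X$ and $\xi_0\ge-3$, and its optimal value is at most $-1.9$.

Consider a point of $\mathcal N_\eta(\Gamma)$ with $\xi_0\le1$. Let $y_0$ be the multiplier of the third slack, and let $y_i$ be that of the slack containing $g_i$. Then (4.4) holds with
$$Y=\eta,\qquad Y_0=\sigma y_0/4,\qquad Y_i=\tau y_i/\theta,\qquad\nu=4m\Gamma w(\tau),$$
because $g_i<-\theta$ makes the corresponding slack exceed $\tau$. The third slack is at most $\sigma$, so (5.1) gives $Y_0\ge w(\sigma)/4>4\nu/\rho$. Lemma 4.4(a) now yields $\eta>2\nu/\rho$. By Lemma 4.4(b), $x$ lies in the tube.

In particular $\eta>0$, so every trajectory starts with $\xi_0>1$. By (4.3), it ends with $\xi_0<-1$. Lemma 4.3 completes the proof. ■

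For the inverse barrier $b(s)=s^{-q}$ with $q>0$, take $\tau=1$ and $\sigma=2^{-\lceil(4m+20)/q\rceil}$. Then $2^m$ segments are needed even for $\Gamma=2^m$, on a program of length polynomial in $m$. A fixed ε-active kernel has $w(\tau)=0$ for $\tau\ge\varepsilon$, so it needs $2^m$ segments for every $\Gamma$.

Call a kernel *polynomial* if there is a polynomial $\pi$ such that every rational program of the above kind, of bit length $B$, has a $\pi(B)$-trajectory with at most $\pi(B)$ segments that ends within $2^{-B}$ of the optimal value.

**Theorem 5.2:** A kernel $b$ is polynomial if and only if there are constants $C,q>0$ such that

$$\frac{(2+|\log s|)^{-q}}{Cs}\le|b'(s)|\le\frac{C(2+|\log s|)^{q}}{s}\qquad\text{for all }s>0.\tag{5.2}$$

**Proof:** Suppose that $b$ is polynomial. We may take $\pi$ increasing and at least $1$. Let $\sigma,\tau\in[2^{-J},2^J]$ be powers of two. For $2\le m\le J$, the program of Proposition 5.1 has length at most $J^{C_1}$, for an absolute constant $C_1$. Put $\Gamma=\pi(J^{C_1})$ and $m=\lceil\log_2\Gamma\rceil+2$, so that $m\le J$ for large $J$.

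The program has a $\Gamma$-trajectory with at most $\Gamma<2^m$ segments, so (5.1) fails. Hence

$$w(\sigma)\le J^{C_2}w(\tau),\tag{5.3}$$

with $C_2$ independent of $J$. Since $b$ is not constant, $w$ is positive at some power of two. Comparing with this point in both directions gives (5.2) at all powers of two. Monotonicity of $|b'|$ extends it to all $s$.

Conversely, assume (5.2). We show that the logarithmic path supplies a trajectory. Let there be $N$ constraints, and let $\Omega=2^{\mathrm{poly}(B)}$ bound the variation of the objective on the feasible set. Let $x(\eta)$ minimize $\eta\langle c,x\rangle-\sum\log s_i$, and put $v_i=\dot s_i/s_i$.

The optimality condition gives $|v|^2=-\langle c,\dot x\rangle$ and $\eta\langle c,\dot x\rangle=\sum v_i$. If $v\neq0$, the point $x+\dot x/|v|$ is feasible. Hence $|v|\le\min\{\Omega,\sqrt N/\eta\}$. We can therefore cut $[0,N2^B]$ into polynomially many intervals, on each of which every slack varies by a factor of at most $2$. Join the corresponding points $x(\eta)$. The last one has duality gap $2^{-B}$.

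Every feasible $x'$ satisfies $\sum_is_i(x')/s_i(x(\eta))\le N+\eta\Omega$. Taking $x'$ to be a vertex that maximizes $s_i$ shows that all slacks on the path lie between $2^{-\mathrm{poly}(B)}$ and $2^{\mathrm{poly}(B)}$. On this range, (5.2) gives $1/\Pi\le w\le\Pi$ with $\Pi=\mathrm{poly}(B)$. On the segment that starts at $x(\eta)$, use $y_i=2\Pi/s_i(x(\eta))$. This shows that the path is a $4\Pi^2$-trajectory. ■

If one quadratic constraint is allowed, the same obstruction appears in two variables and without any neighborhood.

**Proposition 5.3:** Let $b$ be a regular kernel, let $\Lambda\ge1$ and $S\ge4\Lambda$, and suppose that $w(\sigma)>2Sw(\tau)$. Consider the maximization of $\xi_1$ over $Q$ with the barrier
$$\mathcal B(x)=b(\sigma\xi_1)+b(\sigma\xi_2)+b\big(\tau S(1-|x|^2)\big).$$
Start at a stationary point of $\mathcal B$, and take steps within $Q$ of the form
$$x_+=x-(\nabla^2\mathcal B+\mu I)^{-1}\big(\lambda\nabla\mathcal B-\eta\nabla\xi_1\big),$$
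with arbitrary $\mu,\eta\ge0$ and $\lambda\in[0,\Lambda]$ at each step. Then at least $\frac1{10}\sqrt{S/\Lambda}$ steps are needed to reach $\xi_1\ge0.91$.

**Proof:** Put $s=\tau S(1-|x|^2)$ and $d=\Lambda/S$. The step has the form in Lemma 4.1, with
$$F=\lambda w(\sigma),\qquad N=2\lambda\tau S|x|\,|b'(s)|,\qquad h=4\tau^2S^2|x|^2b''(s),\qquad h'=0.$$
If $s\ge\tau$, and in particular if $|x|\le1-d$, then $N\le F$. If $s<\tau$, then $|x|\ge1/2$ and $|b'(s)|-|b'(\tau)|\le\tau b''(s)$, so $N\le F+dh$.

At a stationary point, taking $\lambda=1$ gives $N\ge\sqrt2F>F$, and hence $|x|>1-d$. Also $\xi_1/\xi_2=|b'(\sigma\xi_1)|/|b'(\sigma\xi_2)|$ there, which forces $\xi_1=\xi_2<0.71$. By Lemma 4.1 and induction, every step has length at most $2\sqrt{\Lambda/S}$. ■

If (5.2) fails, then for every $C_2$ the inequality (5.3) fails for arbitrarily large $J$. For a regular kernel and fixed $\Lambda$, the count in Proposition 5.3 is then superpolynomial in the length of the data. For $b(s)=s^{-q}$ it is exponential.

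## 6. CONCLUSION

For linear semi-infinite minimax problems with Lipschitz data on $[0,1]^k$, the optimal exponent of $\kappa$ for path following with integral barriers is $k/2$, and the kernel $s^{-k}$ attains it. Changing the kernel can make steps cheaper, as in [Hig.1], but cannot improve this exponent. For finite linear programs, polynomial path following singles out the logarithm, up to polylogarithmic factors in its derivative.

The obstruction is that a kernel weighs a constraint by its slack alone. The weights of Lee and Sidford [Lee.1] also depend on the gradients. Their iteration count is polylogarithmic in the number of constraints, and their method lies outside both of our models.

Theorem 4.2 does not cover line searches that take arbitrarily large multiples of the Newton step, or methods that leave the initial level set. For bounded steps on an interval, we have only located the optimal exponent between $1/3$ and $1/2$. We also do not know whether the exponential bound for the inverse barrier on linear programs persists when the iterates may leave every wide neighborhood of the path.

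## 7. REFERENCES

[All.1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial", *SIAM J. Applied Algebra and Geometry*, Vol. 2, 2018.

[All.2] X. Allamigeon, S. Gaubert and N. Vandame, "No self-concordant barrier interior point method is strongly polynomial", *Proc. STOC*, 2022; arXiv:2201.02186.

[Azm.1] B. Azmi and A. De Marchi, "Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints", arXiv:2609.13813, 2026.

[Car.1] C. W. Carroll, "The created response surface technique for optimizing nonlinear, restrained systems", *Operations Research*, Vol. 9, 1961.

[Dez.1] A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds", *Mathematical Programming*, Vol. 113, 2008.

[Fia.1] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, 1968.

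[Her.1] D. den Hertog, C. Roos and T. Terlaky, "Inverse barrier methods for linear programming", *RAIRO Recherche Opérationnelle*, Vol. 28, 1994.

[Hig.1] J. E. Higgins and E. Polak, "An ε-active barrier function method for solving minimax problems", University of California, Berkeley, Memo. No. UCB/ERL M89/94, 1989.

[Kle.1] V. Klee and G. J. Minty, "How good is the simplex algorithm?", in *Inequalities III*, Academic Press, 1972.

[Lee.1] Y. T. Lee and A. Sidford, "Solving linear programs with Sqrt(rank) linear system solves", arXiv:1910.08033, 2019.

[Nes.1] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[Pol.1] E. Polak, J. E. Higgins and D. Q. Mayne, "A barrier function method for minimax problems", *Mathematical Programming*, Vol. 54, 1992.

[Pow.1] M. J. D. Powell, "On the number of iterations of Karmarkar's algorithm for linear programming", *Mathematical Programming*, Vol. 62, 1993.

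[Ren.1] J. Renegar, "A polynomial-time algorithm, based on Newton's method, for linear programming", *Mathematical Programming*, Vol. 40, 1988.

[Roy.1] J. O. Royset and E. Y. Pee, "Rate of convergence analysis of discretization and smoothing algorithms for semiinfinite minimax problems", *J. Optimization Theory and Applications*, Vol. 155, 2012.

[Sch.1] U. Schättler, "An interior-point method for semi-infinite programming problems", *Annals of Operations Research*, Vol. 62, 1996.

[Sch.2] A. Schiela, "Barrier methods for optimal control problems with state constraints", *SIAM J. Optimization*, Vol. 20, 2009.

[Tod.1] M. J. Todd, "Interior-point algorithms for semi-infinite programming", *Mathematical Programming*, Vol. 65, 1994.

[Tod.2] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms", *Annals of Operations Research*, Vol. 62, 1996.

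[Tun.1] L. Tunçel and M. J. Todd, "Asymptotic behavior of interior-point methods: a view from semi-infinite programming", *Mathematics of Operations Research*, Vol. 21, 1996.
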